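# Ordinal Test Scores and Peer Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** The difference between two closely related test scores identifies peer effects under arbitrary sorting into classrooms, provided that scores have cardinal meaning. We ask what remains when each test reports achievement on its own unknown monotone scale. We show that percentile ranks on two parallel tests point identify the peer effects parameter in classrooms of any size. No covariates, instruments or random assignment are needed, and the distribution of a student's shocks may depend freely on the composition of the class. The ranks also identify the scale of achievement, up to location and unit, if and only if peer effects are nonzero. In that case, with smooth, strongly log-concave shocks and at least three students per class, a rank-based estimator recovers both the parameter and the nonparametric scale at the parametric rate.

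## 1 Introduction

We study the identification of peer effects when only the ordering of test scores can be trusted. Kuersteiner, Prucha and Zeng (2024), henceforth KPZ, subtract one score from another that measures the same skill. The subtraction removes ability, teacher quality and everything that drives sorting, and the correlation that remains among classmates reveals the peer effect. KPZ point out that this presumes a common scale for the two tests. Yet the spacing of scores is a convention of the test maker, and Bond and Lang (2013) show that order-preserving changes of scale can overturn empirical findings. Differencing is exposed to this problem. Rescaling both tests can push the KPZ estimand to zero, and rescaling one can produce a peer effect where none exists.

Our first result is that the peer effect is nevertheless determined by the ranks. Our second is that a nonzero peer effect determines the scale. Without peer effects, many nonlinear rescalings of achievement fit the data equally well. With them, there is essentially one scale on which spillovers are linear, and the data reveal it. Our third result is that a minimum distance estimator based on ranks converges at the square root of the number of classrooms, although the scale is infinite dimensional.

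The argument starts from the comparison of between and within variation in Graham (2008) and KPZ. We make that comparison locally, through the curvature of the joint density where all scores are tied. Two competing scales must then be linked by a positive solution of a linear differential equation. Because the tests are replications of one another, the density satisfies a Cauchy–Schwarz inequality, and this forces the solution to be constant.

Methods that identify peer effects from moments of outcomes, including Graham (2008), Pereda-Fernández (2017), KPZ and Zeng (2026), take the scale as given. Panel models with fixed effects and unknown transformations are identified by Abrevaya (1999) and Botosaru, Muris and Pendakur (2023), and applied to test scores by Botosaru, Muris and Sokullu (2022). Those results rely on variation in regressors, which is absent here. Cunha, Heckman and Schennach (2010) fix the scale by anchoring scores to adult outcomes, which we do not observe.

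Mathematically, the closest work concerns post-nonlinear mixtures (Taleb and Jutten, 1999; Achard and Jutten, 2005). It requires independent sources, which in our setting rules out sorting. Lyu and Fu (2020) allow dependence, but need components that two views share exactly, whereas every component here carries a test specific shock. We borrow the use of cross derivatives of a log density from nonlinear independent component analysis (Hyvärinen, Sasaki and Turner, 2019). Guo et al. (2023) use pairs of exchangeable observations to identify causal graphs. The cutoff argument in our main proof is a standard device for Liouville theorems, as in Berestycki, Caffarelli and Nirenberg (1997).

Section 2 sets out the model and Section 3 defines the estimator. Section 4 states the identification and rate theorems, and Section 5 concludes. All proofs are in the appendix.

## 2 Model

### 2.1 Latent Performance and Group Selection

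A classroom has $n\ge2$ students who take tests $t=1,2$. If class size varies, we condition on it. Let $\mathbf 1$ be the $n$-vector of ones, let $M=(\mathbf 1\mathbf 1^\top-I)/(n-1)$, and put $B=B(\rho)=I+\rho M$. Latent achievement on test $t$ is

$$w_t=\mu+Bu_t. \tag{1}$$

The vector $\mu$ collects all test invariant influences: the teacher, own and peer ability, covariates and test invariant measurement error. Its distribution is unrestricted. The vector $u_t$ holds test specific ability or effort. KPZ observe $w_t$. We observe only a monotone transformation of it.

**Assumption 1.** *Equation (1) holds with $\rho\in(-1,1)$, and the scores are*

$$y_{it}=g_t(w_{it}), \tag{2}$$

*where $g_1,g_2:\mathbb R\to\mathbb R$ are unknown, continuous and strictly increasing.*

Scalar functions act on vectors coordinate by coordinate. We number the students of a class in random order, so all distributions are invariant to relabeling. This preserves the assumptions below.

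### 2.2 Closely Related Skills

KPZ formalize the idea that two tests measure the same skill by a conditional mean restriction. Means are not preserved by changes of scale, so we use the stronger notion of parallel tests.

**Assumption 2.** *There is a sigma field $\mathcal Z$ such that $\mu$ is $\mathcal Z$-measurable and the $2n$ shocks $u_{it}$ are independent given $\mathcal Z$. Given $\mathcal Z$, the shocks $u_{i1}$ and $u_{i2}$ have the same density $f_i$, with mean zero. Also $E[u_{it}^2]<\infty$.*

The densities $f_i$ are random. Their variances and shapes may differ across students and may depend on the teacher and on everyone's ability. Students may therefore sort on these features as well.

**Assumption 3.** *The vector $w=(w_1,w_2)$ has a density $p$ on $\mathbb R^{2n}$ that is positive, bounded and twice continuously differentiable.*

This holds for every distribution of $\mu$ if the $f_i$ are positive and $C^2$, with $f_i,f_i',f_i''$ bounded by a constant.

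Let $e_i$ be the $i$-th unit vector and let $\varepsilon=B^{-1}(w_1-w_2)$. Define a linear involution of $\mathbb R^{2n}$ by

$$\sigma_i(\rho)(w_1,w_2)=(w_1-\varepsilon_iBe_i,\ w_2+\varepsilon_iBe_i). \tag{3}$$

It exchanges the two shocks of student $i$, together with their spillovers on classmates.

**Lemma 2.1.** *Under Assumptions 1–3:*

*(i) $p\circ\sigma_i(\rho)=p$ for every $i$, and $p(a,b)=p(b,a)$ for $a,b\in\mathbb R^n$.*

*(ii) $p(a,b)^2\le p(a,a)\,p(b,b)$.*

*(iii) $E[(w_1-w_2)(w_1-w_2)^\top]=\varsigma^2B^2$ for some $\varsigma>0$.*

### 2.3 Peer Effects and Test Scales

The matrix $B$ has eigenvalue $b_1=1+\rho$ on $\mathbf 1$ and eigenvalue $b_0=1-\rho/(n-1)$ on its orthogonal complement. The ratio

$$\nu(\rho)=(b_1/b_0)^2 \tag{4}$$

has a positive derivative, and $\nu(0)=1$. By Lemma 2.1(iii), it is the ratio of between to within variation in $w_1-w_2$.

Suppose the two reported scores have the same nonzero mean, and let $r$ be the correlation of $y_{i1}-y_{i2}$ across two classmates. The quadratic moment condition of KPZ is solved by the value $\rho^*$ with

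$$\nu(\rho^*)=\{1+(n-1)r\}/(1-r). \tag{5}$$

To see how $\rho^*$ depends on the scale, let $\mu$ be centered normal with variances $\omega$ and covariances $\omega_c$. Let the shocks be i.i.d. normal and independent of $\mu$, and let $Bu_t$ have variances $s^2$ and correlations $r_0$. If $y_{it}=\exp(\alpha w_{it})$, the lognormal moment formula gives

$$r=e^{-\alpha^2(\omega-\omega_c)}\,\frac{e^{\alpha^2s^2r_0}-1}{e^{\alpha^2s^2}-1}.$$

As $\alpha$ rises from zero to infinity, $\rho^*$ moves from $\rho$ to zero.

Next let $\rho=0$ and $\omega+s^2=1$. Report $y_{i1}=10+w_{i1}$ and $y_{i2}=10+w_{i2}+\alpha(w_{i2}^3-3w_{i2})$, with $0<\alpha<1/3$. The differences of two classmates have covariance $6\alpha^2\omega_c^3$, so positive sorting alone makes $\rho^*>0$.

## 3 Estimation

Let $F$ be the distribution function of $w_{it}$, which is the same for both tests. The percentile rank of $y_{it}$ on test $t$ is $U_{it}=F(w_{it})$, whatever $g_t$ may be. Thus $w_{it}=H_0(U_{it})$ with $H_0=F^{-1}$. We choose the location and unit of achievement so that $H_0(1/2)=0$ and $H_0(3/4)=1$, and write $\theta_0=(\rho_0,H_0)$ for the true parameter.

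For a candidate $\theta=(\rho,H)$ define

$$T_\theta=H^{-1}\circ\sigma_1(\rho)\circ H.$$

This involution of $(0,1)^{2n}$ converts ranks to achievement, exchanges the shocks of one student, and converts back. By Lemma 2.1(i), $T_{\theta_0}U$ has the same distribution as $U$.

We observe classrooms $c=1,\dots,C$. Let $\hat U_{cit}$ be the rank of $y_{cit}$ among all $nC$ scores on test $t$, divided by $nC+1$. For an array $V=(V_1,\dots,V_C)$ of points in $(0,1)^{2n}$, put

$$D_C(\theta,V)=\max_c|V_c-\hat U_c|_\infty+\sup_{\mathcal R}\Big|\frac1C\sum_{c=1}^C\big(1\{V_c\in\mathcal R\}-1\{T_\theta V_c\in\mathcal R\}\big)\Big|, \tag{6}$$

where $\mathcal R$ ranges over closed rectangles with sides parallel to the axes. The array $V$ allows for sampling error in the ranks, and the first term keeps that allowance small.

The estimator $\hat\theta=(\hat\rho,\hat H)$ is the first component of any pair $(\hat\theta,\hat V)$, with $\hat\theta$ in a parameter space $\Theta$, that minimizes (6) to within $C^{-1/2}$. It uses the data only through ranks and involves no bandwidth or trimming.

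## 4 Identification

A *structure* consists of $\rho$, the scales $g_1,g_2$, and a distribution of the latent variables, subject to Assumptions 1–3. Two structures are *observationally equivalent* if they generate the same distribution of $(y_1,y_2)$.

Let $L=\log p$. For $a\in\mathbb R^n$ and $s\in\mathbb R$ define

$$A(a)=\tfrac12\nabla_d^2L(a+d,a-d)\big|_{d=0},\qquad \ell_i(a)=\frac{\partial L}{\partial w_{i1}}(a,a),\qquad \pi(s)=p(s\mathbf 1,s\mathbf 1)^{1/(2n)}. \tag{7}$$

The matrix $A$ measures the curvature of the log density in the direction of score differences. The next lemma gives its structure and shows how it responds to a change of scale.

**Lemma 4.1.** *Let Assumptions 1–3 hold and write $\nu=\nu(\rho)$.*

*(i) The matrix $BA(a)B$ is diagonal, with entries denoted $\lambda_i(a)$. The matrix $A(s\mathbf 1)$ has an eigenvalue $Q(s)$ on $\mathbf 1$ and the eigenvalue $\nu Q(s)$ on the orthogonal complement. Moreover $Q\le(\log\pi)''$.*

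*(ii) Let $k$ be a $C^3$ bijection of $\mathbb R$ with $k'>0$, and put $\eta=1/k'$. Let $\tilde p$ be the density of $k(w)$ and define $\tilde A$ from it as in (7). Then*

$$\frac{\tilde A_{ij}(k(a))}{\eta(a_i)\eta(a_j)}=A_{ij}(a)+1\{i=j\}\,\frac{\eta''(a_i)+\ell_i(a)\eta'(a_i)}{\eta(a_i)}. \tag{8}$$

*(iii) If also $\tilde p\circ\sigma_i(\tilde\rho)=\tilde p$ for all $i$, then, with $\tilde\nu=\nu(\tilde\rho)$,*

$$(\tilde\nu-1)(\pi\eta')'=(\nu-\tilde\nu)\,Q\pi\eta. \tag{9}$$

Equation (9) has nonconstant positive solutions on short intervals, so a local argument cannot settle identification. Our main result rests on the behavior of its solutions on the whole line.

**Theorem 4.1.** *Let $n\ge2$, and consider two observationally equivalent structures with parameters $(\rho,g_1,g_2)$ and $(\tilde\rho,\tilde g_1,\tilde g_2)$.*

*(i) $\tilde\rho=\rho$.*

*(ii) If $\rho\ne0$, there are constants $c_0$ and $c_1>0$ with $\tilde g_t^{-1}=c_0+c_1g_t^{-1}$ for $t=1,2$.*

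*(iii) If $\rho=0$, the scale is not identified. For every $C^3$ function $k$ whose derivative lies between two positive constants, some observationally equivalent structure has the scales $g_t\circ k^{-1}$.*

Percentile ranks satisfy (2) with $g_t=F$, so the theorem applies to them directly. When $\rho\neq0$, each student's achievement is recovered up to a common affine map. Standardized achievement gaps between observed groups are then identified as well, whenever they exist.

The proof examines the density on a set of probability zero, which often signals slow rates of estimation. Under the following conditions the rate is parametric.

**Assumption 4.** *Classrooms are i.i.d., $n\ge3$, $\rho_0\ne0$ and $E|\mu|^2<\infty$. The density $p$ is infinitely differentiable. For some constant $K_f$, almost surely each $\log f_i$ is $C^2$ with $-K_f\le(\log f_i)''\le-1/K_f$.*

Normal shocks with student specific variances between two positive constants satisfy the conditions on $p$ and $f_i$, under any sorting.

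**Assumption 5.** *$\theta_0\in\Theta=\Theta_\rho\times\mathcal H$, where $\Theta_\rho\subset(-1,1)$ is compact. The elements of $\mathcal H$ are $C^3$ bijections $H:(0,1)\to\mathbb R$ with $H'>0$, $H(1/2)=0$ and $H(3/4)=1$. The set $\mathcal H$ is compact under $C^3$ convergence on compact intervals.*

**Theorem 4.2.** *Under Assumptions 1–5, for every compact $J\subset(0,1)$,*

$$|\hat\rho-\rho_0|+\sup_{J}|\hat H-H_0|=O_p(C^{-1/2}).$$

## 5 Conclusions

Identification of peer effects from two parallel tests does not require cardinal scores. Nonzero peer effects supply an interval scale of their own, namely the one on which spillovers are linear. That scale has a technological interpretation and need not coincide with a welfare scale.

The results require continuous scores and, like those of KPZ, exclude test specific classroom shocks. Theorem 4.2 does not cover $\rho_0=0$ or $n=2$. It gives a rate but no limiting distribution, and we have not studied the computation of (6).

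## Appendix A Proofs

**Proof of Lemma 2.1.** (i) The map $\sigma_i$ exchanges $u_{i1}$ and $u_{i2}$, so it preserves the law of $w$. It is a linear involution and $p$ is continuous, so $p\circ\sigma_i=p$. The composition of all the $\sigma_i$ exchanges $w_1$ and $w_2$.

(ii) The vectors $w_1,w_2$ are i.i.d. given $\mathcal Z$. Hence $E[\phi(w_1)\phi(w_2)]=E[(E[\phi(w_1)\mid\mathcal Z])^2]\ge0$ for bounded $\phi$. Take for $\phi$ linear combinations of approximate point masses at $a$ and $b$. In the limit, the $2\times2$ matrix of values of $p$ is positive semidefinite.

(iii) The $\varepsilon_i=u_{i1}-u_{i2}$ are uncorrelated. By random labeling they have a common positive variance. ∎

**Proof of Lemma 4.1.** (i) By Lemma 2.1(i), $d\mapsto L(a+Bd,a-Bd)$ is even in each $d_i$. Its Hessian $2BA(a)B$ at zero is therefore diagonal. At $a=s\mathbf 1$ the diagonal entries are equal by relabeling. Thus $A(s\mathbf 1)$ is a multiple of $B^{-2}$, which gives the eigenvalues.

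Put $\psi(a)=L(a,a)$. Lemma 2.1(ii) gives $L(a+d,a-d)\le\{\psi(a+d)+\psi(a-d)\}/2$, with equality at $d=0$. Comparing Hessians,

$$2A(a)\preceq\nabla^2\psi(a). \tag{10}$$

Evaluating (10) at $a=s\mathbf 1$ in the direction $\mathbf 1$ yields $2nQ\le2n(\log\pi)''$.

(ii) By symmetry of $L$ in its two arguments,

$$A_{ij}(a)=\big(\partial_{w_{i1}}\partial_{w_{j1}}-\partial_{w_{i1}}\partial_{w_{j2}}\big)L(a,a).$$

Apply this operator to the identity $\log\tilde p(k(w))=L(w)+\sum_{i,t}\log\eta(w_{it})$. With functions of one variable evaluated at $a_i$ unless indicated, we obtain

$$k'(a_i)k'(a_j)\tilde A_{ij}+1\{i=j\}\,k''\tilde\ell_i=A_{ij}+1\{i=j\}(\log\eta)''.$$

First derivatives of the same identity give $k'\tilde\ell_i=\ell_i+\eta'/\eta$. Substituting this and $k''/k'=-\eta'/\eta$ gives (8).

(iii) At $a=s\mathbf 1$ we have $\ell_i=\pi'/\pi$. So (8) reads $\tilde A=\eta^2(A+WI)$, where $W=(\pi\eta')'/(\pi\eta)$. The eigenvalue argument in (i) applies to $\tilde p$ and gives $\nu Q+W=\tilde\nu(Q+W)$. This is (9). ∎

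**Proof of Theorem 4.1.** *Step 1: the structures differ by one smooth rescaling.* Both $g_t(\mathbb R)$ and $\tilde g_t(\mathbb R)$ equal the interior of the support of $y_{it}$. So $k_t=\tilde g_t^{-1}\circ g_t$ is an increasing homeomorphism of $\mathbb R$, and $(k_1(w_1),k_2(w_2))$ is distributed as $\tilde w$. The marginal distribution functions satisfy $\tilde F\circ k_t=F$, hence $k_1=k_2=k$.

Fix a compact cube $\mathcal K$ in all coordinates but one. Put

$$G(s)=\int_0^s\!\int_{\mathcal K}p,\qquad \tilde G(s)=\int_{k(0)}^s\int_{k(\mathcal K)}\tilde p.$$

Both functions are $C^3$ with positive derivatives, and $G=\tilde G\circ k$. Thus $k$ is $C^3$ with $k'>0$.

*Step 2: $\rho$ and $\tilde\rho$ have the same sign.* Let $\Delta_i=k(w_{i1})-k(w_{i2})$. By Lemma 2.1(iii) for the second structure,

$$E[\Delta_1\Delta_2]=\tilde\varsigma^2(\tilde b_1^2-\tilde b_0^2)/n,$$

which has the sign of $\tilde\rho$.

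Now condition on $\bar w=(w_1+w_2)/2$ and on all $|\varepsilon_i|$. By Lemma 2.1(i), the signs of the $\varepsilon_i$ are independent and uniform. We have

$$\Delta_i=k\big(\bar w_i+(B\varepsilon)_i/2\big)-k\big(\bar w_i-(B\varepsilon)_i/2\big),$$

an odd increasing function of $(B\varepsilon)_i$, so its conditional mean is zero.

If $\rho=0$, then $\Delta_1$ and $\Delta_2$ are conditionally independent, so $\tilde\rho=0$. If $\rho>0$, both are nondecreasing in every sign. Nondecreasing functions of independent variables have nonnegative covariance (Harris, 1960), so $\tilde\rho\ge0$. Interchanging the structures shows that $\rho$ and $\tilde\rho$ are both zero, both positive or both negative.

*Step 3: $k$ is affine if $\rho\neq0$.* Interchanging the structures if necessary, assume $|\nu-1|\ge|\tilde\nu-1|$. By Step 2, $\gamma=(\nu-\tilde\nu)/(\tilde\nu-1)\ge0$. Put $q=\eta'/\eta$ and $z=\pi'/\pi$. Equation (9) and the inequality $Q\le z'$ give

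$$(\pi q)'+\pi q^2=\gamma Q\pi\le\gamma\pi z'.$$

Multiply by $\chi^2$, where $\chi$ is Lipschitz with compact support, and integrate by parts. Completing the squares,

$$\int\pi(q\chi-\chi')^2+\gamma\int\pi(z\chi+\chi')^2\le(1+\gamma)\int\pi\chi'^2.$$

Let $\chi$ equal one on $[-R,R]$ and fall linearly to zero at $\pm2R$. Then

$$\int_{-R}^R\pi q^2\le 2(1+\gamma)(\sup\pi)/R.$$

Since $\pi$ is bounded and positive, letting $R\to\infty$ gives $q\equiv0$. So $k$ is affine, which proves (ii). Lemma 2.1(iii) now shows that $B(\tilde\rho)^2$ is proportional to $B(\rho)^2$. Hence $\tilde\nu=\nu$, which completes (i).

*Step 4: part (iii).* If $\rho=0$, put $\tilde\mu_i=E[k(w_{it})\mid\mathcal Z]$ and $\tilde u_{it}=k(w_{it})-\tilde\mu_i$. Together with $\tilde\rho=0$ and $\tilde g_t=g_t\circ k^{-1}$, these satisfy Assumptions 1–3 and generate the same scores. ∎

## Appendix B Rate of Convergence

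Assumptions 1–5 hold throughout this appendix. The letter $K$ denotes finite constants that may change from line to line. Unless stated otherwise, $B$, $\nu$ and $\sigma=\sigma_1$ are evaluated at $\rho_0$.

**Lemma B.1.** *(i) $-K_f\le\lambda_i(a)\le-1/K_f$. In particular, $A$ is bounded and $Q<0$. (ii) $\pi(s)\le K(1+|s|)^{-1/n}$. (iii) $|\ell_i(a)|\le K(1+|a|)$.*

**Proof.** Let $m_i$ be the mode of $f_i$. The curvature bounds imply

$$f_i(u)\le Ke^{-(u-m_i)^2/(2K_f)},\qquad |(\log f_i)'(u)|\le K_f|u-m_i|.$$

Hence $f_i,f_i',f_i''$ are uniformly bounded. Since $f_i$ has mean zero, also $|m_i|\le K$. Let $\phi$ be the conditional density of $w_t$ given $\mathcal Z$. Then $p(a,b)=E[\phi(a)\phi(b)]$, and we may differentiate twice under the expectation.

(i) Differentiation gives $A(a)=E[\phi(a)^2\nabla^2\log\phi(a)]/E[\phi(a)^2]$. The matrix $B(\nabla^2\log\phi)B$ is diagonal with entries $(\log f_i)''$.

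(ii) By Chebyshev's inequality,

$$\pi(s)^{2n}\le KE\big[e^{-|s\mathbf 1-\mu|^2/K}\big]\le K/(1+s^2).$$

(iii) By (10) and (i), $\nabla^2\psi\succeq-KI$. This gives $\psi(a)\ge-K(1+|a|^2)$. A Taylor expansion in the direction of the gradient also gives $|\nabla\psi(a)|^2\le2K\{\sup\psi-\psi(a)\}$. Finally, $\partial_i\psi=2\ell_i$. ∎

Let $\dot\sigma$ be the derivative of $\sigma_1(\rho)$ at $\rho_0$. For a function $\xi:\mathbb R\to\mathbb R$ and a number $\dot\rho$, define the vector field

$$X[\xi,\dot\rho](w)=\xi(w)-\sigma\xi(\sigma w)+\dot\rho\,\sigma\dot\sigma w. \tag{11}$$

The next lemma is the linearized identification result. It imposes no growth condition on $\xi$.

**Lemma B.2.** *If $\xi\in C^\infty(\mathbb R)$, $\xi(0)=\xi(1)=0$ and $\operatorname{div}(pX[\xi,\dot\rho])=0$, then $\xi=0$ and $\dot\rho=0$.*

**Proof.** Put $k_\tau=\mathrm{id}+\tau\xi$ and $\rho_\tau=\rho_0+\tau\dot\rho$. On any bounded set and for small $\tau$, define $p_\tau$ by

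$$p_\tau(k_\tau(w))\prod_{i,t}k_\tau'(w_{it})=p(w).$$

At $\tau=0$ we have $\partial_\tau p_\tau=-\operatorname{div}(p\xi)$. Using $p\circ\sigma=p$, $\sigma^2=I$ and $\operatorname{tr}(\sigma\dot\sigma)=0$, we find

$$\partial_\tau\{p_\tau\circ\sigma_1(\rho_\tau)-p_\tau\}\big|_{\tau=0}=\operatorname{div}(pX[\xi,\dot\rho])=0.$$

By relabeling, the same holds for every $\sigma_i$. All functions involved are smooth. So if $\tilde A$ is computed from $p_\tau$, the off-diagonal entries of $B(\rho_\tau)\tilde AB(\rho_\tau)$ are $O(\tau^2)$.

Let $\zeta=-\xi'$, so that $1/k_\tau'=1+\tau\zeta+O(\tau^2)$. Equation (9) holds up to $O(\tau^2)$, and differentiating it gives

$$(\nu-1)(\pi\zeta')'=-\dot\rho\,\nu'(\rho_0)\,Q\pi. \tag{12}$$

We next bound the growth of $\zeta$. Write $B^{-1}=b_0^{-1}(I-\beta\mathbf 1\mathbf 1^\top)$, where $\beta=(1-b_0/b_1)/n$ is nonzero and smaller than $1/n$. Then

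$$b_0^2A_{ij}=\lambda_i1\{i=j\}-\beta(\lambda_i+\lambda_j)+\beta^2\textstyle\sum_l\lambda_l.$$

At $a=(s,0,\dots,0)$, relabeling gives $\lambda_2=\dots=\lambda_n$. Substitution verifies that

$$\beta A_{12}+(1-\beta)A_{23}+\beta(2-n\beta)(A_{22}-A_{23})=0, \tag{13}$$

$$b_0^2A_{12}=-\beta\{(1-\beta)\lambda_1+(1-(n-1)\beta)\lambda_2\}.$$

By Lemma B.1(i), $|A_{12}|$ is bounded away from zero uniformly in $s$.

Identity (13) holds up to $O(\tau^2)$ for $\tilde A(k_\tau(a))$ and $\beta(\rho_\tau)$. By (8), the derivatives at $\tau=0$ of the entries $12$, $23$ and $22$ are

$$(\zeta(s)+\zeta(0))A_{12},\qquad 2\zeta(0)A_{23},\qquad 2\zeta(0)A_{22}+\zeta''(0)+\ell_2(a)\zeta'(0).$$

Differentiating (13) and applying Lemma B.1 therefore gives $|\zeta(s)|\le K(1+|s|)$.

By (12) and $Q<0$, the function $\pi\zeta'$ is monotone. If it is not identically zero, it is bounded away from zero near $+\infty$ or near $-\infty$. Since $\pi\to0$, we would then have $|\zeta(s)/s|\to\infty$ at that end, a contradiction. So $\zeta'\equiv0$, and (12) gives $\dot\rho=0$. Finally, $\xi$ is affine and vanishes at two points. ∎

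For a compact cube $\mathcal K\subset(0,1)^{2n}$ define

$$D_{\mathcal K}(\theta)=\sup_{\mathcal R\subset\mathcal K}|P(U\in\mathcal R)-P(T_\theta U\in\mathcal R)|.$$

**Lemma B.3.** *For each compact $J\subset(0,1)$ there are $\mathcal K$ and $\kappa>0$ such that, for all $\theta\in\Theta$,*

$$D_{\mathcal K}(\theta)\ge\kappa\big(|\rho-\rho_0|+\sup_J|H-H_0|\big).$$

**Proof.** We work on the true scale. A candidate is then $k=H\circ H_0^{-1}$, with $k(0)=0$ and $k(1)=1$, and $T_\theta$ becomes $k^{-1}\circ\sigma_1(\rho)\circ k$. Let $P$ be the law of $w$ and let $\|\cdot\|_R$ be the supremum norm on $[-R,R]$. Choose $R_0$ with $H_0(J)\subset[-R_0,R_0]$ and $R_0\ge\alpha_2$. The constant $\alpha_2$ is defined in Step 3 and depends only on $(n,\rho_0)$.

If the lemma fails, there are parameters $\theta_j$, with maps $k_j$ and $T_j$, such that

$$\delta_j=|\rho_j-\rho_0|+\|k_j-\mathrm{id}\|_{R_0}>0,\qquad \sup_{\mathcal R\subset[-j,j]^{2n}}|P(\mathcal R)-P(T_j\mathcal R)|\le\delta_j/j. \tag{14}$$

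The $\delta_j$ are bounded because $\Theta$ is compact. We pass to subsequences without changing notation.

*Step 1: $\theta_j\to\theta_0$.* Let $(\tilde\rho,k)$ correspond to a limit of $\theta_j$. By (14), its involution preserves $P$. By relabeling, the density of $k(w)$ is invariant under every $\sigma_i(\tilde\rho)$, so (9) holds. Since $Q<0$ and $\nu\ne1$, this forces $\tilde\nu\ne1$.

Put $\gamma=(\nu-\tilde\nu)/(\tilde\nu-1)$ and $S(s)=\int_0^s1/\pi$. By Lemma B.1(ii), $S$ maps onto $\mathbb R$, and $|S(s)|\ge|s|^{1+1/n}/K$ for large $|s|$. Equation (9) becomes

$$d^2\eta/dS^2=\gamma Q\pi^2\eta.$$

If $\gamma<0$, then $\eta$ is strictly convex in $S$, so $\eta\ge|S|/K$ near one end of the line. Then $k'=1/\eta$ is integrable at that end, although $k$ maps onto $\mathbb R$. Hence $\gamma\ge0$. Now $\eta$ is positive and concave in $S$ on the whole line, so it is constant and $\gamma=0$. Thus $\tilde\rho=\rho_0$ and $k=\mathrm{id}$.

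*Step 2: linearization.* Put $\xi_j=(k_j-\mathrm{id})/\delta_j$, $\dot\rho_j=(\rho_j-\rho_0)/\delta_j$ and $X_j=X[\xi_j,\dot\rho_j]$. Let

$$N_j(w)=1+|\xi_j(w)|_\infty+|\xi_j(\sigma w)|_\infty.$$

The definition of $T_j$ gives

$$T_jw=\sigma_1(\rho_j)\{w+\delta_j\xi_j(w)\}-\delta_j\xi_j(T_jw).$$

Since $k_j'\to1$ locally uniformly, replacing $\xi_j(T_jw)$ by $\xi_j(\sigma w)$ changes the right side by $o(1)|T_jw-\sigma w|$. Uniformly on bounded sets, therefore,

$$Z_j(w):=\sigma T_jw-w=\delta_jX_j(w)+o(\delta_j)N_j(w).$$

Also $Z_j\to0$ in $C^1$ on bounded sets.

Because $\sigma$ preserves $P$, we have $P(T_j\mathcal R)=P((\mathrm{id}+Z_j)\mathcal R)$. Let $\mathbf n$ be the outward normal of $\mathcal R$ and let $\operatorname{cof}$ denote the cofactor matrix. For large $j$ and $0\le\tau\le1$, the transport formula gives

$$\frac{d}{d\tau}P\big((\mathrm{id}+\tau Z_j)\mathcal R\big)=\int_{\partial\mathcal R}p(w+\tau Z_j)\,Z_j\cdot\operatorname{cof}(I+\tau DZ_j)\,\mathbf n.$$

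Integrate over $\tau$ and use (14). Uniformly over rectangles in any bounded set,

$$\int_{\partial\mathcal R}p\,X_j\cdot\mathbf n=o(1)\sup_{\mathcal R}N_j. \tag{15}$$

*Step 3: the $\xi_j$ are locally bounded.* Since $\rho_0\ne0$, all entries of $B$ and $B^{-1}$ are nonzero. Choose a point with $w_{21}=0$, all other coordinates negative, and $\varepsilon_1=0$. This is possible by adjusting $w_{11}-w_{12}$. Perturb $w_{11}$ slightly so that $\varepsilon_1B_{21}>0$. By (3), every coordinate of $\sigma w$ is now negative.

A small rectangle at this point, call it $\mathcal R_0$, has the following properties for some $0<\alpha_1<\alpha_2$:

- Its upper endpoint in the coordinate $w_{21}$ is zero, and all its other endpoints lie in $[-\alpha_2,-\alpha_1]$.
- $\sigma\mathcal R_0\subset[-\alpha_2,-\alpha_1]^{2n}$.

The map $\sigma$ commutes with adding the same constant to all coordinates. Apply (15) to $s+\mathcal R_0$, where $R\le s\le R+\alpha_1$ and $R\ge R_0$. By (11), the left side contains $\xi_j(s)$ multiplied by the integral of $p$ over the face $w_{21}=s$, and this integral is bounded away from zero. Every other occurrence of $\xi_j$ on the left has its argument in $[-R,R]$. The rectangles $-s-\mathcal R_0$ handle negative arguments in the same way. Hence

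$$\|\xi_j\|_{R+\alpha_1}\le K_R(1+\|\xi_j\|_R)+o(1)\|\xi_j\|_{R+\alpha_1}.$$

Since $\|\xi_j\|_{R_0}\le1$, induction bounds the sequence on every compact interval.

*Step 4: the $\xi_j$ have a smooth limit.* Write $w=(w_{21},w')$. Take $\mathcal R=[s_0,s]\times\mathcal R'$ with $s_0$ and $\mathcal R'$ fixed. For continuous $\xi$,

$$\int_{\partial\mathcal R}p\,X[\xi,\dot\rho]\cdot\mathbf n=\xi(s)\int_{\mathcal R'}p(s,w')\,dw'+\Psi[\xi,\dot\rho](s). \tag{16}$$

The remainder $\Psi$ is a linear combination of:

- a constant, from the face at $s_0$;
- integrals over $[s_0,s]$, from the side faces;
- a smooth function multiplied by $\dot\rho$;
- terms $\int_{\mathcal R'}p(s,w')\,\xi(l(s,w'))\,dw'$, where $l$ is a coordinate of $\sigma w$.

By (3), each such $l$ has a nonzero coefficient on $w_{22}$ or on $w_{11}$. We may thus use $l$ as a variable of integration in place of that coordinate. Afterwards $s$ appears only in $p$ and, affinely, in the limits of integration.

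Two facts follow. First, $\Psi$ is locally Lipschitz, with a constant controlled by $|\dot\rho|$ and a local supremum of $|\xi|$. Second, $\Psi$ is $C^{m+1}$ whenever $\xi$ is $C^m$.

By (15), (16) and Step 3, on each compact interval $\xi_j$ is a uniformly Lipschitz function plus a uniformly vanishing error. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to a continuous $\xi$, with $\dot\rho_j\to\dot\rho$. The limit satisfies

$$|\dot\rho|+\|\xi\|_{R_0}=1,\qquad \xi(0)=\xi(1)=0,$$

and (16) vanishes for every rectangle. The second fact shows by induction that $\xi\in C^\infty$. The divergence theorem then gives $\operatorname{div}(pX[\xi,\dot\rho])=0$, which contradicts Lemma B.2. ∎

**Proof of Theorem 4.2.** Probabilities are outer probabilities where necessary. We use three facts from van der Vaart and Wellner (1996, Sections 2.5–2.7):

- Indicators of rectangles form a Donsker class.
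- A bounded set in $C^3$ of a compact interval has uniform metric entropy $O(\delta^{-1/3})$.
- A uniformly bounded class is Donsker if the square root of its $L_2$ bracketing entropy is integrable at zero.

The first fact gives $\max_c|\hat U_c-U_c|_\infty=O_p(C^{-1/2})$. Since $T_{\theta_0}U$ is distributed as $U$, it also gives $D_C(\theta_0,(U_c))=O_p(C^{-1/2})$. Consequently, both the second term of $D_C(\hat\theta,\hat V)$ and

$$\hat\delta=\max_c|\hat V_c-U_c|_\infty$$

are $O_p(C^{-1/2})$.

Take $\mathcal K$ from Lemma B.3, and a compact cube $\mathcal K_1\subset(0,1)^{2n}$ that contains $\mathcal K$ in its interior. By compactness of $\Theta$, all the sets $T_\theta\mathcal K_1$ lie in the interior of one compact cube $\mathcal K_2\subset(0,1)^{2n}$. On $\mathcal K_2$, the map $(\theta,u)\mapsto T_\theta u$ is Lipschitz when $H$ is measured in the supremum norm on a suitable compact interval. The densities of $T_\theta U$ are uniformly bounded on $\mathcal K_1$.

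Let $\mathcal R^{\pm\delta}$ denote $\mathcal R$ with every side moved outward or inward by $\delta$. For $\mathcal R\subset\mathcal K$ and small $\hat\delta$,

$$1\{T_\theta U_c\in\mathcal R^{-K\hat\delta}\}\le1\{T_\theta\hat V_c\in\mathcal R\}\le1\{T_\theta U_c\in\mathcal R^{+K\hat\delta}\}. \tag{17}$$

For nonrandom $\delta$ in place of $\hat\delta$, the expectations of the two outer terms differ by $O(\delta)$.

The same construction, applied to $\delta$-nets of parameters and rectangles, produces brackets of $L_2$ size $O(\delta^{1/2})$ for the indicators $1\{T_\theta U\in\mathcal R\}$, with $\mathcal R$ in a neighborhood of $\mathcal K$. Their bracketing entropy at radius $\delta$ is therefore $O(\delta^{-2/3})$, and the class is Donsker. By (17),

$$\sup_{\theta\in\Theta,\ \mathcal R\subset\mathcal K}\Big|\frac1C\sum_c1\{T_\theta\hat V_c\in\mathcal R\}-P(T_\theta U\in\mathcal R)\Big|=O_p(C^{-1/2}).$$

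The same bound holds with $T_\theta$ replaced by the identity. Hence $D_{\mathcal K}(\hat\theta)=O_p(C^{-1/2})$, and Lemma B.3 completes the proof. ∎
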